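# Fair Amortization without Repeated Queries: A Komlós Theorem for Expohedra

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic ranking policy is fair only in expectation, and this expectation is usually realized by serving one query many times. We study a batch of requests that is known in advance, in which all requests may differ and each is served once. Exposure follows a Position Based Model (PBM), a Dynamic Bayesian Network (DBN) model with continuation probabilities below one, or any other submodular model.

We prove that every feasible allocation of expected exposures is the mean of a lottery over deterministic plans, *each of which* gives every group its total exposure up to an error $O(\sqrt d\,\Delta)$. Here $\Delta$ bounds the range of a single exposure, and each ranked entry counts towards at most $d$ groups. The error does not depend on the number of requests, items or groups, and its order is optimal. At least one of the plans loses no total utility.

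The result follows from a geometric theorem. Suppose that each edge of a polytope in $[0,1]^N$ changes at most $k$ coordinates, and that a matrix $A$ has columns of Euclidean norm at most one. Then every point $x$ of the polytope is a convex combination of vertices $v$ with $\|A(v-x)\|_\infty\le 6000k$. The case $k=1$ is the recently proved Komlós conjecture. The case $k=2$ covers all submodular base polytopes.

## 1 Introduction

A ranking divides the attention of a user among items. Sorting by relevance can give very different exposures to items of almost equal merit. The usual remedy is *amortization*: one varies the rankings so that each item, or each group of items, receives a prescribed exposure in total [4, 19].

Kletti, Renders and Loiseau [15] gave this problem a geometric form. They introduced the *expohedron*, the polytope of achievable expected exposures, and computed the fairness-utility Pareto curve inside it. They then decomposed a chosen point into a few rankings and scheduled those rankings with balanced words. This last step needs the same query to be issued many times. With personalized relevance or rare queries, that does not happen. One can still compute an optimal stochastic policy for each request [7]. However, sampling these policies independently can leave an error of order $\sqrt m$ after $m$ requests.

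We show that repetition is unnecessary. If the requests are known in advance, their rounding errors can be made to cancel up to a quantity that does not grow with the instance. This holds for overlapping groups and for requests with different candidates, relevances and browsing parameters.

The difficulty is that changing one ranking can change the exposure of all its items. Indeed, if each policy is first decomposed into rankings and one chooses among these afterwards, the error can be polynomial in the number of items. We therefore walk inside the product of all the expohedra. The only property we use is that an edge of this polytope changes just two coordinates.

The paper makes four contributions.

1. We extend the Komlós bound from the cube to every polytope whose edges change at most $k$ coordinates. The rounding is unbiased and has error $O(k)$ (Theorem 1).
2. We sample from this decomposition in an expected polynomial number of steps. A step uses exact real linear algebra, a face identification and a line search (Theorem 2).
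3. For submodular exposure models and a known batch of requests, we obtain plans with error $O(\sqrt d\,\Delta)$ for every group and for the utility of every request (Theorem 3). We also obtain error $O(\sqrt d)$ for degree-bounded matroid bases.
4. We show that the orders $k$ and $\sqrt d$ are optimal, and that choosing among the rankings of given policies cannot achieve a bound independent of the number of items (Section 7).

The constant in Theorem 1 is large and we have not optimized it. For small $d$ we also prove the elementary bound $2d\Delta$ on the group errors. The paper is theoretical and contains no experiments.

## 2 Related work

*Fairness in ranking.* Singh and Joachims [19] optimize bistochastic matrices under exposure constraints, and Biega et al. [4] amortize attention over a series of rankings. The expohedron [15] has been extended to DBN models [16] and applied to group fairness [17], in both cases for a repeated query. Do et al. [7] compute fair stochastic policies for many users. Gorantla et al. [10] guarantee the representation of groups within each sampled ranking, which is a different requirement from ours. We take the expected exposures produced by any such method as input.

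*Discrepancy.* Beck and Fiala [3] round a point of the cube with an error bounded by the $\ell_1$ norm of the columns. The Komlós conjecture asked for a bound in terms of the $\ell_2$ norm. After progress by Bansal and Jiang [1], it was proved in 2026 by Guo, Fang and Lu [11], and Karingula and Lovett [13] gave an elementary proof. These theorems choose signs for vectors that are fixed in advance. Applied to differences of whole rankings, they give bounds that grow with the length of the lists.

*Rounding in polytopes.* Shmoys and Tardos [20] round assignments with bounded additive error and no increase in cost. For matroid bases with side constraints, where each element occurs in at most $d$ constraints, Király, Lau and Singh [14] obtain error $2d-1$. Bansal and Nagarajan [2] obtain $O(\sqrt d\log N)$ for $N$ elements. See [5, 9] for recent work involving discrepancy and matroids. To our knowledge, no bound $O(\sqrt d)$ was available for general matroids, and no bound independent of the instance size had been stated for personalized rankings.

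*Origin of the method.* Freezing heavy rows is due to [3], and the dimension count for faces is the one used for matroids in [14]. Slacks corrected by an energy term appear in [1, 6]. We recall the idea of controlling the top eigenvalue of a Gram matrix of squared rows from algorithmic work on the cube [12], and we claim no credit for it. References [11, 12] are cited from memory. Our argument has to work in a prescribed subspace whose dimension is only a $1/k$ fraction of the number of free coordinates, with coordinates that may freeze anywhere in their range. It is self-contained and does not use the Komlós theorem.

## 3 Model and problem statement

*Setting.* There are $m$ requests. Request $u$ has a set $I_u$ of candidate items and a relevance vector $\rho_u\in[0,1]^{I_u}$. A *listing* is a pair $(u,i)$ with $i\in I_u$, and $N$ is the number of listings. A *plan* consists of one ranking of $I_u$ for each request $u$.

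*Exposure models.* An exposure model assigns a vector $\mathcal E(\pi)$ of exposures to each ranking $\pi$. We call it *submodular* if there are weights $w_i>0$ and a submodular function $f$ with $f(\emptyset)=0$ such that
$$w_i\,\mathcal E_i(\pi)=f(B\cup\{i\})-f(B),$$
where $B$ is the set of items ranked above $i$. The two standard examples are the following.

- In a PBM with exposures $\gamma_1\ge\gamma_2\ge\cdots$, take $w_i=1$ and $f(S)=\gamma_1+\dots+\gamma_{|S|}$.
- In a DBN model, the user continues after item $l$ with probability $q_l\in[0,1)$, so $\mathcal E_i(\pi)=\prod_{l\in B}q_l$. Take $w_i=1-q_i$ and $f(S)=1-\prod_{l\in S}q_l$.

Each request has its own submodular model. Its expohedron $\Pi_u$ is the convex hull of its exposure vectors. The feasible expected exposures form the product $\Pi=\prod_u\Pi_u\subseteq\mathbb R^N$.

We let $\Delta>0$ bound the difference between the largest and smallest exposure of every listing. When exposures are probabilities, one can take $\Delta=1$.

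*Utility.* For $x\in\Pi$, request $u$ has utility $U_u(x)=\rho_u^\top x_u$. The total utility is $U(x)=\sum_uU_u(x)$.

*(Un)fairness.* A *group* is any set $G$ of listings, and its exposure is $x(G)=\sum_{(u,i)\in G}x_{u,i}$. It may consist of the listings of one item, of one producer, or of one category in one country. We are given a family of groups in which each listing belongs to at most $d\ge1$ groups. Individual fairness has $d=1$.

*Objective.* A decision-maker has chosen a point $x\in\Pi$, for instance a Pareto-optimal one. We want to write $x$ as a mixture of plans such that every plan nearly reproduces all the numbers $x(G)$ and $U_u(x)$.

## 4 The expohedron and a first decomposition

### 4.1 Properties of the expohedron

Call a polytope *$k$-local* if the endpoints of each edge differ in at most $k$ coordinates. Translations and rescalings of coordinates preserve this property. For a face $F$, let $V(F)$ be the set of coordinates that are not constant on $F$.

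**Lemma 1.** *(a) The polytope $\Pi$ is 2-local, and each of its vertices is the exposure vector of a plan. (b) Every face $F$ of a $k$-local polytope satisfies $\dim F\ge|V(F)|/k$.*

*Proof.* (a) Multiply coordinate $i$ by $w_i$. The exposure vectors become the greedy vectors of $f$, whose convex hull is the base polytope of $f$. Every edge of a base polytope is parallel to a difference of two standard basis vectors. Both facts are classical [8]. Finally, an edge of a product is an edge of one factor times a vertex of each other factor.

(b) The edge directions of $F$ span its direction space, so $\dim F$ of them form a basis. Their supports cover $V(F)$, and each has size at most $k$. ∎

### 4.2 A decomposition with linear error

Lemma 1 already allows the argument of [3, 14] to be carried out.

**Proposition 1.** *Let $P\subseteq[0,1]^N$ be $k$-local, and let $A$ have columns of $\ell_1$ norm at most one. Every $x\in P$ is a convex combination of vertices $v$ with $\|A(v-x)\|_\infty\le k$.*

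*Proof.* Let $F$ be the smallest face containing the current point, and suppose that $F$ is not a vertex. Fewer than $|V(F)|/k\le\dim F$ rows satisfy $\sum_{i\in V(F)}|a_{ji}|>k$. Hence these rows are all constant on some line through the point that is parallel to $F$.

The point is a convex combination of the two points where this line leaves $F$. These lie in smaller faces, and we recurse on both. Along any branch, a row keeps its initial value until the first face on which $\sum_{i\in V(F)}|a_{ji}|\le k$. On that face it varies by at most $k$. ∎

## 5 A Carathéodory decomposition with Euclidean error

We now replace the $\ell_1$ norm by the $\ell_2$ norm. Throughout this section, $P\subseteq[-1,1]^N$ is $k$-local, $x^0\in P$, and $A$ has columns of Euclidean norm at most one. We may assume $1\le k\le N$.

The vectors $a_j$ range over the rows of $A$ *and their negatives*. Thus $\sum_ja_{ji}^2\le2$ for each $i$, and one-sided bounds suffice. Put
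$$C=12000k,\qquad \beta=4200\sqrt k,\qquad \eta=(6/\beta)^2,\qquad \kappa=8k^3 .$$
A vertex $v$ is *good* if $a_j^\top(v-x^0)\le C$ for all $j$.

### 5.1 States

Fix a face $F$ and write $V=V(F)$. Row $j$ is *heavy* if $\sum_{i\in V}a_{ji}^2>4k$, and *light* otherwise. A light row remains light on subfaces. We keep the heavy rows constant and protect the light rows with a barrier.

A *state* consists of $F$, a point $x\in F$, and, for each light row, a set $S_j\subseteq V$ and a number $c_j$. Define $b_j\in\mathbb R^V$ by $b_{ji}=a_{ji}^2$ for $i\in S_j$ and $b_{ji}=0$ otherwise. Let $\mu_j=\sum_ib_{ji}$. For $y\in F$, the *energy* and the *slack* of row $j$ are
$$e_j(y)=\Big(\sum_ib_{ji}(2-y_i^2)\Big)^{1/2},\qquad s_j(y)=c_j-\sum_{i\in S_j}a_{ji}y_i-\beta e_j(y).$$
Note that $\sqrt{\mu_j}\le e_j(y)\le\sqrt{2\mu_j}$.

When all slacks are positive, define the $V\times V$ matrices
$$M(y)=\sum_{j\text{ light}}\frac{\kappa\,b_jb_j^\top}{s_j(y)^4}+D,\qquad D=\frac1{16}\sum_{j\text{ heavy}}\operatorname{diag}(a_{ji}^2)_{i\in V}+\frac{\mathbf 1\mathbf 1^\top}{8N}.$$
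Then $0\preceq D\preceq I/4$. Let $\lambda(y)$ be the largest eigenvalue of $M(y)$, with $\lambda=0$ if $V$ is empty. All entries of $M(y)$ are positive. By the Perron–Frobenius theorem, $\lambda(y)$ is simple and has a positive eigenvector.

A state is *valid* if the following conditions hold.

- **(V1)** Every heavy row satisfies $a_j^\top(x-x^0)=0$.
- **(V2)** Every light row satisfies $a_j^\top(y-x^0)\le C-c_j+\sum_{i\in S_j}a_{ji}y_i$ for all $y\in F$.
- **(V3)** Every light row satisfies $b_{ji}\le\eta\mu_j$ for all $i$.
- **(V4)** All slacks at $x$ are positive, and $\lambda(x)\le1$.

If $F$ is a vertex, then all rows are light, all $S_j$ are empty, and $c_j=s_j(x)>0$. By (V2), the vertex is good.

### 5.2 Changing faces

**Lemma 2.** *Given a valid state and a subface $F'\subseteq F$ containing $x$, there is a valid state with face $F'$ and point $x$. There is also a valid state with point $x^0$ on any face containing $x^0$.*

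*Proof.* We perform three operations. Recall that the top eigenvalue of a symmetric nonnegative matrix cannot increase when entries are decreased to nonnegative values, or when one takes a principal submatrix.

*Deleting coordinates.* For each light row $j$ and each $i\in S_j\setminus V(F')$, remove $i$ from $S_j$ and subtract $a_{ji}x_i$ from $c_j$. Since $y_i=x_i$ on $F'$, (V2) is preserved. The energy does not increase, so $s_j(x)$ does not decrease. Restricting $M$ to $V(F')$ therefore preserves (V4).

*Releasing rows.* For each row that has just become light, set
$$S_j=V(F'),\qquad c_j=C+\sum_{i\in S_j}a_{ji}x_i .$$
By (V1), condition (V2) holds with equality. Since $\mu_j\le4k$, we have $s_j(x)\ge C-\beta\sqrt{8k}\ge100k$. Cauchy–Schwarz gives $b_jb_j^\top\preceq\mu_j\operatorname{diag}(b_j)$, and so
$$\frac{\kappa\,b_jb_j^\top}{s_j(x)^4}\preceq\frac{32k^4}{(100k)^4}\operatorname{diag}(b_j)\preceq\frac1{16}\operatorname{diag}(b_j).$$
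The right side is the term that leaves $D$. Hence (V4) is preserved.

*Trimming rows.* While some $b_{ji}>\eta\mu_j$, remove $i$ from $S_j$ and subtract $|a_{ji}|$ from $c_j$. This preserves (V2), because $|y_i|\le1$.

The affine part of $s_j(x)$ drops by at most $2|a_{ji}|$. The squared energy drops by at least $a_{ji}^2$, so $\beta e_j(x)$ drops by at least
$$\frac{\beta a_{ji}^2}{2\sqrt{2\mu_j}}\ge\frac{\beta\sqrt\eta}{2\sqrt2}\,|a_{ji}|\ge2|a_{ji}| .$$
Thus the slack does not decrease and no entry of $M(x)$ increases. The sets $S_j$ shrink, so trimming ends, and (V3) then holds.

For the initial state, treat all rows provisionally as heavy. Then $M=D\preceq I/4$, and we apply the last two operations. ∎

### 5.3 Moving within a face

**Lemma 3.** *Consider a valid state in which $\dim F\ge1$ and $x$ lies in the relative interior of $F$. There is a unit vector $h$ parallel to $F$ such that the state remains valid at $x+th$ for all sufficiently small $|t|$.*

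*Proof.* Let $n=|V|$. Conditions (V2) and (V3) do not involve $x$. To preserve (V1), we require $a_j^\top h=0$ for the heavy rows. These rows come in opposite pairs, so this imposes at most $n/(4k)$ linear conditions. Since $\dim F\ge n/k$, a nonzero $h$ exists. If $\lambda(x)<3/4$, continuity finishes the proof.

Assume now that $\lambda=\lambda(x)\in[3/4,1]$. A light row with $\mu_j=0$ has constant slack and contributes nothing to $M$. All sums over $j$ below range over the other light rows. Put $\varphi_j=\kappa/s_j^4$. Primes denote derivatives along $x+th$, and all quantities are evaluated at $t=0$.

We have $s_j'=g_j^\top h$, where $g_{ji}=-a_{ji}+\beta b_{ji}x_i/e_j$ on $S_j$ and $g_{ji}=0$ elsewhere. By (V3) and $\beta\sqrt\eta=6$,
$$g_{ji}^2\le49\,b_{ji}. \tag{1}$$
Put $\omega_j^2=\sum_ib_{ji}h_i^2$. Differentiating $e_j^2$ twice gives $e_je_j''+(e_j')^2=-\omega_j^2$. Hence
$$s_j''\ge\frac{\beta\,\omega_j^2}{\sqrt{2\mu_j}}. \tag{2}$$
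Finally, (V4) gives
$$\sum_j\varphi_j\mu_j^2=\mathbf 1^\top(M-D)\mathbf 1\le n. \tag{3}$$

*Step 1: a large subspace.* Call row $j$ *tight* if $s_j\le\sqrt{k\mu_j}$. A tight row contributes at least $8k$ to (3), so there are at most $n/(8k)$ of them. We require $s_j'=0$ for each tight row.

Let $z=z_1,z_2,\dots,z_n$ be orthonormal eigenvectors of $M$, with eigenvalues $\lambda=\lambda_1>\lambda_2\ge\cdots$ and $z>0$. By (V3) and (3),
$$\operatorname{tr}(M-D)=\sum_j\varphi_j\|b_j\|_2^2\le\eta n .$$
If $\lambda_l>1/2$, then $z_l^\top(M-D)z_l>1/4$. Since $M-D\succeq0$, there are at most $4\eta n\le n/(8k)$ such indices $l$. For each of them we require $z_l^\top M'z=0$, which is a linear condition on $h$. The case $l=1$ gives $\lambda'=0$.

Let $W$ be the space of directions parallel to $F$ that meet all these requirements. Then
$$\dim W\ge\frac nk-\frac n{4k}-\frac n{8k}-\frac n{8k}=\frac n{2k}.$$

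*Step 2: the second derivative.* For $h\in W$, the perturbation formula for a simple eigenvalue gives
$$\lambda''=z^\top M''z+2\sum_{l\ge2}\frac{(z_l^\top M'z)^2}{\lambda-\lambda_l}\le z^\top M''z+\frac{2\|M'z\|_2^2}{\lambda-1/2}.$$
The derivatives of the weights are
$$\varphi_j'=-\frac{4\varphi_js_j'}{s_j},\qquad\varphi_j''=\varphi_j\Big(\frac{20(s_j')^2}{s_j^2}-\frac{4s_j''}{s_j}\Big).$$
Let $B$ be the matrix with columns $\sqrt{\varphi_j}\,b_j$. Then $BB^\top=M-D\preceq\lambda I$. Moreover $M'z=B\zeta$, where $\zeta_j=-4\sqrt{\varphi_j}\,(b_j^\top z)\,s_j'/s_j$. Therefore $\|M'z\|_2^2\le\lambda\|\zeta\|_2^2$. Since $2\lambda/(\lambda-1/2)\le6$, we obtain
$$\lambda''\le\sum_j\varphi_j(b_j^\top z)^2\Big(\frac{116(s_j')^2}{s_j^2}-\frac{4s_j''}{s_j}\Big).$$

Define
$$p_j=\frac{\varphi_j(b_j^\top z)^2}{s_j\sqrt{\mu_j}}>0,\qquad Q=\sum_jp_j\,g_jg_j^\top,\qquad\Lambda=\sum_jp_j\operatorname{diag}(b_j).$$
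Each row has either $s_j'=0$ or $\sqrt{\mu_j}/s_j<1/\sqrt k$. Together with (2), this yields
$$\lambda''\le\frac{116}{\sqrt k}\,h^\top Qh-2\sqrt2\,\beta\;h^\top\Lambda h. \tag{4}$$

*Step 3: the direction.* Suppose that some nonzero $h\in W$ has $h^\top\Lambda h=0$. Then $h_i=0$ whenever some $b_{ji}>0$. All slacks are constant along $h$, and we are done.

Otherwise, choose a basis $h_1,\dots,h_r$ of $W$ for which the vectors $\Lambda^{1/2}h_l$ are orthonormal. By (1), $Q_{ii}\le49\Lambda_{ii}$. In particular, $Q$ vanishes outside the coordinates with $\Lambda_{ii}>0$. Restricting to those coordinates,
$$\sum_{l=1}^rh_l^\top Qh_l\le\operatorname{tr}\big(\Lambda^{-1/2}Q\Lambda^{-1/2}\big)\le49n .$$
Since $r\ge n/(2k)$, one basis vector, rescaled to unit length, satisfies $h^\top Qh\le98k\,h^\top\Lambda h$.

Now $116\cdot98=11368$, whereas $2\sqrt2\cdot4200>11800$. So (4) gives
$$\lambda''\le-h^\top\Lambda h<0. \tag{5}$$
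As $\lambda'=0$, the function $\lambda(x+th)$ has a local maximum at $t=0$. Hence (V4) holds for small $|t|$. ∎

### 5.4 The decomposition

**Theorem 1.** *Let $P\subseteq[0,1]^N$ be a $k$-local polytope, and let $A$ have columns of Euclidean norm at most one. Every $x\in P$ is a convex combination of at most $N+1$ vertices $v$ of $P$ that satisfy*
$$\|A(v-x)\|_\infty\le6000k .$$

*Proof.* Map $[0,1]^N$ affinely onto $[-1,1]^N$, which doubles all errors, and let $x^0$ be the image of the given point. We show by induction on $\dim F$ that the point of any valid state is a convex combination of good vertices. Section 5.1 covers the case $\dim F=0$.

Let $\dim F\ge1$. Keep the $S_j$ and $c_j$ fixed, and let $\Gamma$ be the set of points of $F$ at which the state is valid. On $\Gamma$, we have $s_j^4\ge\kappa\|b_j\|_2^2$. Thus each slack is either constant or bounded away from zero, and $\Gamma$ is compact.

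Every point of $\Gamma$ is therefore a convex combination of extreme points of $\operatorname{conv}\Gamma$, and these extreme points belong to $\Gamma$. By Lemma 3, none of them is in the relative interior of $F$. By Lemma 2, each is the point of a valid state on a smaller face, to which the induction hypothesis applies.

Apply this to the initial state of Lemma 2. Carathéodory's theorem then reduces the number of vertices to $N+1$. ∎

The decomposition can be sampled with the two geometric operations used in [15]: identifying a face, and intersecting a half-line with the boundary. Appendix A shows that there is a step size $\delta=(2N)^{-O(1)}$ such that Lemma 3 holds for every $|t|\le\delta$ with $x+th\in P$.

**Algorithm 1** (sampling a good vertex)

1. Set $x\leftarrow x^0$ and build a valid state on the smallest face $F$ containing $x$.
2. While $F$ is not a vertex:
   - Compute the direction $h$ of Lemma 3.
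   - Let $t_\pm$ be the largest $t\le\delta$ with $x\pm th\in P$.
   - Move to $x+t_+h$ with probability $t_-/(t_++t_-)$, and to $x-t_-h$ otherwise.
   - Replace $F$ by the smallest face containing the new point, using Lemma 2.
3. Return $x$.

**Theorem 2.** *Algorithm 1 returns a good vertex with probability one, and its output has mean $x^0$. Its expected number of iterations is polynomial in $N$. An iteration uses two line searches, one face identification, and polynomially many exact real operations, including square roots and symmetric eigendecompositions.*

*Proof.* The state stays valid, and the points form a bounded martingale. An iteration with $t_+=t_-=\delta$ raises $\|x\|_2^2$ by $\delta^2$ in conditional expectation. No iteration lowers it in conditional expectation, and $\|x\|_2^2\le N$.

In every other iteration, the shorter step reaches a smaller face and is taken with probability at least $1/2$. The expected number of iterations is thus at most $N/\delta^2+2N$. Optional stopping gives the mean. The cost of an iteration follows from the proofs of Lemmas 2 and 3. ∎

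For $P=\Pi$, a line search takes polynomial time given evaluation access to the submodular functions [18]. A face can be identified with $O(N^2)$ line searches, because its direction space is spanned by the two-item exchanges that are feasible in both directions.

## 6 Fair plans

**Theorem 3.** *Suppose that every request has a submodular exposure model, that each listing's exposure has range at most $\Delta$, and that each listing belongs to at most $d$ groups. Put*
$$\theta(d)=\min\{2d,\ 12000\sqrt d\}.$$
*Every $x\in\Pi$ is the mean exposure of a lottery over at most $N+1$ plans, each of whose exposure vectors $v$ satisfies*
$$|v(G)-x(G)|\le\theta(d+1)\,\Delta\quad\text{for every group }G,$$
$$|U_u(v)-U_u(x)|\le\theta(d+1)\,\Delta\quad\text{for every request }u.$$
*At least one of these plans has $U(v)\ge U(x)$. If only the group guarantee is required, $\theta(d)$ replaces $\theta(d+1)$.*

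*Proof.* After a translation and division by $\Delta$, the polytope $\Pi$ lies in $[0,1]^N$. It is 2-local by Lemma 1.

Form a matrix with one indicator row per group and one row per request $u$, the latter carrying $\rho_u$ on the listings of $u$. Its columns have $\ell_1$ norm at most $d+1$ and $\ell_2$ norm at most $\sqrt{d+1}$. Apply Proposition 1 or Theorem 1, whichever gives the better bound.

The mean of $U(v)$ is $U(x)$, so some plan attains at least this value. For the last claim, omit the request rows. ∎

In particular, every point of the stochastic Pareto front is matched in utility by a deterministic plan whose group exposures, averaged over the $m$ requests, differ by $O(\sqrt d\,\Delta/m)$. For individual fairness, no item's total exposure changes by more than $2\Delta$.

Balanced words control every time window for a repeated query. A version of this guarantee survives without repetition.

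**Corollary 1.** *Under the assumptions of Theorem 3, order the requests in time and put $L=\lceil\log_2m\rceil+1$. Then $x$ is the mean of a lottery over plans in each of which every group has error at most $24000\sqrt d\,L^{3/2}\Delta$ on every window of consecutive requests.*

*Proof.* Apply Theorem 3 to the intersections of the groups with the dyadic intervals of requests. Each listing lies in at most $dL$ of these sets. Each window is a disjoint union of at most $2L$ dyadic intervals. ∎

**Corollary 2.** *Let $x$ lie in the base polytope of a matroid, let $c$ be a cost vector, and let each element belong to at most $d$ sets of a family. There is a basis $B$ with $c(B)\le c^\top x$ such that every set $S$ of the family satisfies*
$$\big||B\cap S|-x(S)\big|\le12000\sqrt d .$$

*Proof.* The base polytope is 2-local. Apply Theorem 1 to the incidence matrix divided by $\sqrt d$, and take the cheapest vertex of the decomposition. ∎

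## 7 Lower bounds

Let $r$ be a power of two and let $H$ be an $r\times r$ Hadamard matrix. Every sign vector $\varepsilon$ has $\|H\varepsilon\|_2=r$, and hence $\|H\varepsilon\|_\infty\ge\sqrt r$.

*The order $\sqrt d$ is necessary.* Take $d=r$ requests with two items each, the PBM $(\Delta,0)$, and the target $(\Delta/2,\Delta/2)$. Group $j$ contains the first listing of request $u$ if $H_{ju}=1$, and the second listing otherwise. A plan corresponds to a sign vector $\varepsilon$, and its vector of group errors is $\Delta H\varepsilon/2$. So every plan has error at least $\Delta\sqrt d/2$.

*The order $k$ is necessary.* Let $P$ be the segment from $\mathbf 0$ to $\mathbf 1$ in $\mathbb R^k$, let $x$ be its midpoint, and let $A=\mathbf 1^\top$. Both vertices have error $k/2$.

*Choosing within given policies is not enough.* Take $r$ requests on the same $n=2r$ items, a PBM $\gamma$, and individual fairness. Items $2p-1$ and $2p$ share ranks $p$ and $p+r$. In the ranking $\pi_u^+$, item $2p-1$ takes rank $p$ exactly when $H_{pu}=1$. The ranking $\pi_u^-$ swaps every pair, and the policy for request $u$ is uniform on $\{\pi_u^+,\pi_u^-\}$.

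If request $u$ receives $\pi_u^{\varepsilon_u}$, then item $2p-1$ has error $(\gamma_p-\gamma_{p+r})(H\varepsilon)_p/2$. Every such plan therefore has error at least
$$\frac{\sqrt r}{2}\,\min_p(\gamma_p-\gamma_{p+r}).$$
For the DCG exposures $\gamma_p=1/\log_2(p+1)$, this is $\Omega(\sqrt n/\log^2n)$. For the same expected exposures, Theorem 3 gives a plan with error at most 2.

## 8 Conclusion

In submodular exposure models, amortization over a known batch does not require any query to be repeated. Every feasible allocation is a mixture of plans that each meet the group targets up to $O(\sqrt d\,\Delta)$, and one of them preserves total utility. This order is optimal. It follows from the sparsity of the edges of the expohedron, which is enough to extend the Komlós bound beyond the cube.

Three questions remain: whether the constant can be made practical, whether the sampler can run in near-linear time, and what is achievable for overlapping groups when requests arrive online.

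## Appendix A. The step size

This appendix is used only for Theorem 2. Write $X\lesssim Y$ if $X\le(2N)^cY$ for an absolute constant $c$. We keep the notation of Lemma 3 and consider only values of $t$ with $x+th\in P$. Quantities without an argument are evaluated at $t=0$. Put
$$r_j=\frac{\omega_j^2}{s_j\sqrt{\mu_j}},\qquad Z=\sum_j\varphi_j\mu_j^2\,r_j .$$
Condition (V4) gives $s_j^4\ge\|b_j\|_2^2\ge\mu_j^2/N$. Hence $\omega_j\le\sqrt{\mu_j}\lesssim s_j$. It follows that $\omega_j^2/s_j^2\lesssim r_j\lesssim1$, and (3) gives $Z\lesssim1$.

*Derivatives of $M$.* Along the line, we have
$$e_j(t)\ge\sqrt{\mu_j},\qquad|e_j'(t)|\le\omega_j .$$
The identities $e_je_j''=-\omega_j^2-(e_j')^2$ and $e_je_j'''=-3e_j'e_j''$ hold for every $t$. Also $|\sum_{i\in S_j}a_{ji}h_i|\le\sqrt N\omega_j$. Therefore
$$|s_j'(t)|\lesssim\omega_j,\qquad|s_j''(t)|,\ |s_j'''(t)|\lesssim\omega_j^2/\sqrt{\mu_j}.$$
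So for $|t|$ below a suitable $(2N)^{-O(1)}$, each slack stays within a factor two of its initial value. On this interval,
$$|\varphi_j'(t)|\lesssim\varphi_j\sqrt{r_j},\qquad|\varphi_j''(t)|,\ |\varphi_j'''(t)|\lesssim\varphi_jr_j .$$
Using $\|b_j\|_2\le\mu_j$, inequality (3) and Cauchy–Schwarz, we get the operator norm bounds
$$\|M'(t)\|\lesssim\sqrt Z,\qquad\|M''(t)\|,\ \|M'''(t)\|\lesssim Z .$$
If $\lambda(x)<3/4$, the first bound already gives the required step size. If $h^\top\Lambda h=0$, then $M$ is constant along the line. It remains to treat the case (5).

*The third derivative of $\lambda$.* Write $M(t)=M_0(t)+\mathbf 1\mathbf 1^\top/(8N)$. By interlacing, $\lambda_2(M)\le\lambda_1(M_0)$. Testing $M$ on a nonnegative unit top eigenvector of $M_0$ gives $\lambda_1(M)\ge\lambda_1(M_0)+1/(8N)$. The spectral gap is thus at least $1/(8N)$, and so $\|z'(t)\|_2\le8N\|M'(t)\|$.

At every $t$, the third-order perturbation formula reads
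$$\lambda'''=z^\top M'''z+6\,z^\top M''z'+6\,z'^\top(M'-\lambda'I)z' .$$
Hence $|\lambda'''(t)|\lesssim Z+Z^{3/2}\lesssim Z$.

*Conclusion.* From $Mz=\lambda z$ and $\lambda\le1$ we get $z_i\ge1/(8N)$ for all $i$. Therefore
$$h^\top\Lambda h=\sum_j\varphi_j(b_j^\top z)^2r_j\ge\frac Z{64N^2}.$$
By (5), $\lambda''(0)\le-Z/(64N^2)$, and $\lambda'(0)=0$. Taylor's theorem now gives $\lambda(x+th)\le\lambda(x)$ for all $|t|\le\delta$, with $\delta=(2N)^{-O(1)}$. ∎
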